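# SIMULTANEOUS GAUSSIAN APPROXIMATION OF DATA-BASED RECTANGULAR HISTOGRAMS: THE EXACT CELL-COUNT THRESHOLD FOR PRODUCT-DOMINATED DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $n$ observations be drawn from a density on $R^d$ that is bounded by a multiple of a product of one-dimensional densities. We ask when a single Brownian bridge can approximate the random parts of all histograms with $m$ axis-parallel rectangular cells, with $L_1$ error $o(\sqrt{m/n})$. For $d\ge3$ this is possible if and only if $m=o(n/(\log n)^{d-2})$, and for $d\le2$ if and only if $m=o(n)$. Necessity holds for every density. In dimension three the threshold is the condition under which Chen and Zhao proved strong consistency. For $d\ge 3$ and densities on a cube that are bounded away from zero and infinity, we also find the best error below the threshold up to a logarithmic factor.

*AMS Subject Classification.* Primary 60F17; Secondary 62G07.

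*Key Words:* Data-based histogram, Brownian bridge, coupling, dyadic packing.

## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,\dots,X_n$, $n\ge3$, be independent random vectors in $R^d$ with distribution $F$, density $f$ and empirical measure $F_n$. A *box* is a product of $d$ intervals, and $|A|$ denotes volume. Take a partition of $R^d$ into boxes of finite positive volume, depending on the sample in any way. Let $I_n(x)$ be the cell containing $x$, and put

$$f_n(x)=\frac{F_n(I_n(x))}{|I_n(x)|},\qquad Q_n(x)=\frac{F(I_n(x))}{|I_n(x)|},\qquad G_n(x)=\frac{B(I_n(x))}{\sqrt n\,|I_n(x)|}.$$

Here $B$ is a continuous version of the $F$-Brownian bridge, the centered Gaussian process with covariance $F(A\cap A')-F(A)F(A')$. Thus $f_n$ is the data-based histogram, $f_n-Q_n$ is its random part, and $G_n$ is the Gaussian counterpart of $f_n-Q_n$.

Write $\alpha_n=\sqrt n(F_n-F)$ and

$$\|\nu\|_{(m)}=\sup\Big\{\sum_{i=1}^m|\nu(A_i)|:\ A_1,\dots,A_m\text{ disjoint boxes}\Big\}.$$

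For every partition and every union $S$ of at most $m$ of its cells,

$$\int_S|f_n-Q_n-G_n|\,dx\le n^{-1/2}\|\alpha_n-B\|_{(m)},\tag{1}$$

and the right side is the supremum of the left side. Define

$$\Gamma_{n,m}=\inf E\|\alpha_n-B\|_{(m)},$$

the infimum being over all couplings of the sample with $B$. For a partition into $m$ cells of equal probability, $E\sum|B(A_i)|=\sqrt{2(m-1)/\pi}$. So the approximation is informative when $\Gamma_{n,m}=o(\sqrt m)$.

Chen and Zhao [5] proved that $\int|f_n-f|\to0$ a.s. if the cells shrink and only $o(n/\log n)$ of them meet any bounded set. On the line they replaced $\alpha_n$ by a bridge, using the theorem of Komlós, Major and Tusnády [10]. Since one bridge serves all partitions, it does not matter how the data choose the cells. For $d>1$ they used a Vapnik–Chervonenkis inequality instead. We determine, in every dimension, how many cells such a Gaussian replacement allows. Put

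$$\rho=\frac{m(\log n)^{\max(d-2,\,0)}}{n}.$$

**Theorem 1.** *Suppose that*

$$f(x)\le C_0\,g_1(x_1)\cdots g_d(x_d)\tag{2}$$

*for a constant $C_0$ and probability densities $g_1,\dots,g_d$. Then for any sequence of positive integers $m=m_n$,*

$$\Gamma_{n,m}=o(\sqrt m)\quad\text{if and only if}\quad\rho\to0.$$

Condition (2) requires no smoothness. It holds whenever $f(x)\le C(1+|x|)^{-d-\epsilon}$ for some $\epsilon>0$, and in particular for bounded densities with bounded support. The next result is a quantitative form. Constants $c,C>0$ depend only on $d$ and $f$.

**Theorem 2.** *(a) For every $d$, every density $f$, every $m\ge1$ and every coupling,*

$$P\{\|\alpha_n-B\|_{(m)}\ge c\sqrt m\,\min(1,\sqrt\rho)\}\ge1/2.\tag{3}$$

*(b) Let $d\ge3$ and $\rho\le1/2$. Under (2),*

$$\Gamma_{n,m}/\sqrt m\le C\rho^{1/6}\log^{2d}(1/\rho).\tag{4}$$

*If $f$ is supported on the unit cube and bounded away from zero and infinity there, then*

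$$c\sqrt\rho\le\Gamma_{n,m}/\sqrt m\le C\sqrt\rho\,\log^{2d}(1/\rho).\tag{5}$$

**Corollary.** *Suppose that (2) holds, $\rho\to0$ and $m_n/\log n\to\infty$. On an extension of the probability space of $X_1,X_2,\dots$ there are bridges $B_n$ with $\|\alpha_n-B_n\|_{(m_n)}=o(\sqrt{m_n})$ a.s. Hence the integral in (1) is $o(\sqrt{m_n/n})$ a.s., uniformly over all partitions.*

Earlier couplings apply to this problem through the inequality $\|\nu\|_{(m)}\le m\|\nu\|_{(1)}$. For $d=1$, [10] allows $m=o(n/\log^2n)$. For the uniform distribution on the square, Tusnády [13] allows $m=o(n/\log^4n)$. For $d\ge3$ the published rates known to us lose a power of $n$. Up to logarithms, Rio [12] has $n^{-1/(2d)}$, and Dedecker, Merlevède and Rio [6] have $n^{-1/6}$, which allows about $n^{1/3}$ cells.

No improvement in the supremum norm could give Theorem 1 by this route. For the uniform distribution Beck [1] obtained the lower bound $cn^{-1/2}(\log n)^{(d-1)/2}$ in that norm, and this is already too large.

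Cattaneo and Yu [4] give sharp Gaussian approximations for a histogram on one fixed partition. Our obstruction arises from asking one bridge to serve cells of many shapes. It is not an obstruction to consistency, for which see Lugosi and Nobel [11]. The proof of (3) compares an entropy bound with a Gaussian small ball probability, as is done for other norms in [15]. We do not claim that the power of the logarithm in (5) is best possible.

Section 2 contains four lemmas, the last of which is the main step. Section 3 proves Theorem 2, Theorem 1 for $d\ge3$, and the Corollary. Section 4 completes Theorem 1 for $d\le2$.

## 2. SOME LEMMAS

In (2) we may take the $g_i$ positive. Applying their distribution functions to the coordinates preserves boxes. So for all upper bounds we assume that $f$ is a bounded density on $[0,1)^d$.

The supremum defining $\|\alpha_n-B\|_{(m)}$ may be restricted to half-open boxes with dyadic rational corners. To see this, replace each end point $t$ by one of two nearby dyadic rationals $t^-<t<t^+$, moving outward if $t$ belongs to its interval and inward otherwise. This preserves disjointness and sample counts, while $F$ and $B$ are continuous. We consider only such boxes in this section.

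A dyadic box with sides $2^{-j_1},\dots,2^{-j_d}$ has *shape* $(j_1,\dots,j_d)$ and *level* $\sum j_i$. A *packing* is a family of disjoint dyadic boxes. Let $\mathcal G(k,s)$ be the set of functions $\sum_Q\pm1_Q$, where $Q$ runs over a packing of at most $s$ boxes of levels at most $k$. Write $|\nu|_{\mathcal G}=\max_{g\in\mathcal G}|\nu(g)|$.

We use a standard consequence of Bernstein's inequality. If $\mathcal G$ is a finite class of functions bounded by 2, with second moments at most $\sigma^2$, and $H=\log(2\#\mathcal G)$, then

$$E|\alpha_n|_{\mathcal G}\le C(\sigma\sqrt H+H/\sqrt n),\qquad E|B|_{\mathcal G}\le C\sigma\sqrt H.\tag{6}$$

There are about $2^kk^{d-1}$ boxes of level $k$. The first lemma shows that the factor $k^{d-1}$ disappears when we count packings. It uses the maximum-degree idea of Kleitman and Winston [9].

**Lemma 1.** *Let $1\le s\le2^k$. There are at most $(C2^k/s)^{2s}$ packings of at most $s$ boxes of level exactly $k$. Moreover,*

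$$\log\#\mathcal G(k,s)\le Cs\log(e2^k/s).\tag{7}$$

*Proof.* Let $\mathcal U$ be any family of $N=v2^k$ distinct boxes of level $k$. Then

$$\sum_{R,R'\in\mathcal U}|R\cap R'|=\int\Big(\sum_{R\in\mathcal U}1_R\Big)^2\ge v^2.$$

Boxes of one shape are disjoint. So the pairs whose shapes differ by at most $r$ in every coordinate contribute at most $(2r+1)^dv$. Every other pair contributes at most $2^{-k-r}$.

If $v\ge2$, take the largest integer $r$ with $(2r+1)^d\le v/2$. Then some box meets at least $v2^{r-1}\ge cv^4$ members of $\mathcal U$. After decreasing $c$, in every nonempty $\mathcal U$ some box meets at least $\delta_N=\lceil c(N2^{-k})^4\rceil$ members, itself included.

Fix $0<z\le1$ and let $I(\mathcal U)=\sum z^{\#\mathcal Q}$, summed over packings $\mathcal Q\subset\mathcal U$. Put $\theta_N=\sqrt{2z/\delta_N}$, which is nonincreasing, and $\varphi_N=\theta_1+\dots+\theta_N$. We show by induction that $I(\mathcal U)\le e^{\varphi_N}$. Separating the packings according to whether they contain the box just found gives

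$$I(\mathcal U)\le e^{\varphi_{N-1}}+ze^{\varphi_{N-\delta_N}}\le e^{\varphi_N}(e^{-\theta_N}+ze^{-\theta_N\delta_N})\le e^{\varphi_N}.$$

The last step uses $ze^{-\theta\delta}\le z/(\theta\delta)=\theta/2\le1-e^{-\theta}$, valid since $\theta\le\sqrt2$. For all $N$ we have $\varphi_N\le C\sqrt z\,2^k$. The number of packings in question is therefore at most $z^{-s}\exp(C\sqrt z\,2^k)$. Take $z=(s2^{-k})^2$.

For (7), halve the first side of each box until its level is $k$. The original packing is determined by the new one and the numbers of halvings. These numbers sum to at most $2^k$, so they can be chosen in at most $\binom{2^k+s}{s}$ ways. The signs give a further factor $2^s$. ∎

**Lemma 2.** *Let $1\le m\le n$. There is a random variable $S$ with $ES\le Cm$ such that, for every $r$, any $r$ disjoint boxes, each of volume at most $m/n^2$, together contain at most $4r+S$ observations.*

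*Proof.* Each box $A$ contains a dyadic box $Q$, its core, whose sides are at least a quarter of those of $A$. Then $A$ lies in the concentric sevenfold dilation $Q^*$ of $Q$. The level $k$ of $Q$ satisfies $2^k\ge n^2/m$.

Let $s_k$ be the largest $s\ge0$ for which some packing of at most $s$ boxes of level $k$ has at least $4s$ observations in the union of its dilations. By Lemma 1, a given $s$ with $1\le s\le n/4$ has this property with probability at most

$$(C2^k/s)^{2s}\binom n{4s}(Cs2^{-k})^{4s}\le(x/s)^{2s},\qquad x=C'n^22^{-k}.$$

Hence $Es_k\le2x+\sum_{s>2x}s(x/s)^{2s}\le3x$.

Suppose that $r_k\ge1$ of the given boxes have cores of level $k$, and that they contain $p$ observations. Either $p<4r_k$, or $s_k\ge\lfloor p/4\rfloor\ge p/8$. So we may take $S=8\sum s_k$, summed over $k$ with $2^k\ge n^2/m$. ∎

For $2^k\ge m$ put

$$b_k=1+\log_2(2^k/m),\qquad M_k=\min(2^k,\lceil C_1mb_k^d\rceil),$$

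where $C_1\ge1$ is a sufficiently large constant depending on $d$.

**Lemma 3.** *If $m\le2^K\le n$, then every coupling satisfies*

$$E\|\alpha_n-B\|_{(m)}\le E|\alpha_n-B|_{\mathcal G(K,M_K)}+Cm2^{-K/2}b_K^{d+2}.\tag{8}$$

*Proof.* Take $m$ disjoint boxes. Repeated bisection turns them into at most $3m$ boxes of volume at most $1/m$. Call a box *small* if its volume is at most $m/n^2$.

If a box is not small and has side lengths $a_i$, choose powers of two $\delta_i$ with $\frac12(m/n)^2a_i<\delta_i\le(m/n)^2a_i$. Move the ends of its $i$th side inward to multiples of $\delta_i$. This splits it into a *trimmed* box, possibly empty, and at most $2d$ small boxes. It suffices to bound $\sum|(\alpha_n-B)(A)|$ over the refined family, which has at most $3(2d+1)m$ members.

Each side of a box is the union of its maximal dyadic subintervals, and there are at most two of each length. Call their products the *pieces* of the box. For $2^k\ge m$, the number of pieces of $A$ of level at most $k$ is at most

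$$2^d\big(1+\log_2^+(2^k|A|)\big)^d\le Cb_k^d(1+m|A|).$$

So the whole family has at most $M_k$ such pieces. Pieces of small boxes have level at least $K$. Pieces of trimmed boxes have sides at least $\delta_i$, so their levels are bounded by a fixed $K'\ge K$ with $b_{K'}\le C\log(en/m)$.

Let $T_k(\nu)$ be the maximum of $\sum|\nu(Q)|$ over packings of at most $M_k$ boxes of level $k$. The sum to be bounded is at most

$$|\alpha_n-B|_{\mathcal G(K,M_K)}+\sum_{k=K}^{K'}T_k(\alpha_n)+\sum_{k\ge K}T_k(B)+\sum_{A\text{ small}}|\alpha_n(A)|.$$

By Lemma 2 the last sum is at most $(S+Cm)/\sqrt n$. Apply (6) to $T_k$, with $\sigma^2=CM_k2^{-k}$ and $H\le CM_kb_k$. The last three sums are then bounded, uniformly in the family, by a variable with mean at most

$$Cm2^{-K/2}b_K^{d+1/2}+Cmn^{-1/2}\log^{d+2}(en/m).$$

Since $\log(en/m)\le b_K(1+\log(n2^{-K}))$, (8) follows. ∎

The next proof replaces observations by Gaussian vectors one at a time, and uses the accumulated Gaussian part for smoothing. For Euclidean transport distances, this device appears in Zhai [14], and Hermite expansions of the error appear in Bonis [2]. Here we also switch on the coordinates of each observation from coarse to fine. This keeps the error in each coordinate local.

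**Lemma 4.** *Let $d\ge3$ and $m\le2^K\le n$. Write $\ell=\log n$, $b=b_K$, $M=M_K$ and $\mathcal G=\mathcal G(K,M)$. Let $a\ge0$ be the essential infimum of $f$ on the cube. There is a constant $C_*$ such that, with $\Lambda=C_*b^d\ell^{d-2}$, for every $t_0\ge\Lambda m$ some coupling satisfies*

$$\sqrt n\,E|\alpha_n-B|_{\mathcal G}\le C\sqrt{Mb(t_0+\Lambda M)}+CM(b+\log\ell)\sum_{i=0}^{n-1}\frac1{t_0+ai}.\tag{9}$$

*Proof.* The constants $C$ below do not depend on $C_*$.

*Step 1. Coordinates.* Take the orthonormal tensor product Haar system, with constant factors allowed. Each member $h$ satisfies $|h|=|R|^{-1/2}1_R$ for a dyadic box $R$, whose level we denote by $k(h)$. Each $R$ occurs at most $2^d$ times. Let $\mathcal H$ consist of the nonconstant $h$ with $k(h)\le K$. Then $D=\#\mathcal H\le C2^K(K+1)^{d-1}$.

Put $\phi_h(x)=h(x)-F(h)$. The covariance matrix $\Sigma$ of $\phi(X_1)$ satisfies $aI\preceq\Sigma\preceq\|f\|_\infty I$, and

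$$|\phi_h|\le|R|^{-1/2}1_R+C|R|^{1/2}.\tag{10}$$

Each $g\in\mathcal G$ is a constant plus $\sum_{\mathcal H}\hat g_hh$. So we may regard $|y|_{\mathcal G}=\max_g|\sum\hat g_hy_h|$ as a seminorm on $R^{\mathcal H}$. The weights $w_h=2^{k(h)/2}|\hat g_h|$ satisfy

$$w_h\le1,\qquad\sum_hw_h\le M.\tag{11}$$

The first bound holds because $|g|\le1$. For the second, the weights of a dyadic interval of length $2^{-j}$ sum to $2^{-1}+\dots+2^{-j}+2^{-j}=1$, so those of a dyadic box also sum to 1.

Choose $u=C(b+\log\ell)\ge1$ so that $D\le Me^u$, and note that $u\le C\ell$. Suppose that each $2^{-k(h)/2}V_h$ lies in the $p$th Wiener chaos and has $L_2$ norm at most $s$. By hypercontractivity [7], its $L_q$ norm is at most $(q-1)^{p/2}s$ for $q\ge2$. Hölder's inequality and (11), with $q=2+u/p$, give

$$E|V|_{\mathcal G}\le M(D/M)^{1/q}(q-1)^{p/2}s\le Me^p(1+u/p)^{p/2}s.\tag{12}$$

*Step 2. Replacement.* Let $\gamma_1,\dots,\gamma_n$ be $N(0,\Sigma)$ vectors, and let $\xi$ have independent coordinates $N(0,t_0+\Lambda2^{k(h)})$. Take these vectors and the sample independent. By (11), $\sum\hat g_h\xi_h$ has variance at most $t_0+\Lambda M$. By (7), $2E|\xi|_{\mathcal G}$ is therefore bounded by the first term of (9).

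It suffices to couple $\sum\phi(X_i)$ with $\sum\gamma_i$, because the sample and the bridge can then be drawn from their conditional laws. By the Kantorovich–Rubinstein theorem, it remains to bound

$$\Big|E\Psi\Big(\xi+\sum\phi(X_i)\Big)-E\Psi\Big(\xi+\sum\gamma_i\Big)\Big|$$

by the second term of (9), for every $\Psi$ that is 1-Lipschitz for $|\cdot|_{\mathcal G}$.

Replace the summands one by one. After $i$ replacements put $t=t_0+ai$ and $\sigma_h^2=t+\Lambda2^{k(h)}$. The vector $\xi+\gamma_1+\dots+\gamma_i$ has the law of $\sigma Z=(\sigma_hZ_h)$ plus an independent Gaussian vector, where $Z$ is standard normal. With $U(y)=E\Psi(y+\sigma Z)$, it is thus enough to prove that

$$|EU(y+\phi(X_1))-EU(y+\gamma_1)|\le CMu/t\quad\text{for all }y.\tag{13}$$

*Step 3. Expansion.* Let $\zeta$ be $\phi(X_1)$ or $\gamma_1$. For $0\le s\le K+1$ put

$$\zeta_h^s=\min\{1,(s-k(h))_+\}\,\zeta_h,\qquad z_h=\zeta_h^s/\sigma_h.$$

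The path $\zeta^s$ runs from $0$ to $\zeta$. Differentiating along it and shifting the Gaussian density, we get

$$U(y+\zeta)-U(y)=\sum_h\int_{k(h)}^{k(h)+1}\zeta_h\,E_Z\big[\partial_h\Psi(y+\sigma Z)\,e^{\langle z,Z\rangle-|z|^2/2}\big]\,ds.$$

The exponential has the chaos expansion $\sum_{p\ge0}H_p(z)$, where $E_ZH_p(z)H_p(z')=\langle z,z'\rangle^p/p!$. For large $C_*$ we have $E|\zeta_h|e^{|z|^2/2}<\infty$, so we may average over $\zeta$ term by term in $L_2$. This gives

$$EU(y+\zeta)-U(y)=\sum_{p\ge0}E\langle\nabla\Psi(y+\sigma Z),V_p\rangle,\qquad V_{p,h}=\int_{k(h)}^{k(h)+1}E_\zeta[\zeta_hH_p(z)]\,ds.$$

Here $V_0=0$. The vector $V_1$ depends on the law of $\zeta$ only through $\Sigma$, so it cancels in (13). Also $|\langle\nabla\Psi,V_p\rangle|\le|V_p|_{\mathcal G}$.

Fix $h$, let $k=k(h)$ and $s\in[k,k+1]$, and let $(\zeta',z')$ be an independent copy of $(\zeta,z)$. In Step 4 we prove that for $p\ge2$,

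$$J_p:=E[\zeta_h\zeta_h'\langle z,z'\rangle^p]\le2^kt^{-2}\,p!\,C^p\Big(\frac{\min(1,p/\ell)}{C_*}\Big)^{p-2}.\tag{14}$$

We have $EV_{p,h}^2\le\sup_sJ_p/p!$ and $(1+u/p)\min(1,p/\ell)\le C$. So (12) and (14) give

$$E|V_p|_{\mathcal G}\le(Mu/t)\,C^pC_*^{-(p-2)/2}.$$

For large $C_*$, summing over $p\ge2$ proves (13).

*Step 4. Proof of (14).* Only coordinates of level at most $k$ occur in $z$.

First let $\zeta=\phi(x)$ and $\zeta'=\phi(x')$. Let $r_i$ be the number of leading binary digits shared by $x_i$ and $x_i'$, and put

$$r=\sum r_i,\qquad Y=1+\min\{(r-k)_+,K\}.$$

For $j\le k$, the number $N_j$ of boxes of level $j$ containing both points satisfies

$$N_j\le\big(1+\min\{(r-j)_+,K\}\big)^{d-1}\le Y^{d-1}(1+k-j)^{d-1}.$$

By (10), the functions of one shape of level $j$ contribute to $|\langle z,z'\rangle|$ at most $C2^j/(t+\Lambda2^j)$ if the two points share a box of that shape. Otherwise they contribute at most $C/(t+\Lambda2^j)$. There are at most $(j+1)^{d-1}\le C2^j$ such shapes. Hence

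$$|\langle z,z'\rangle|\le CY^{d-1}\sum_{j\le k}\frac{2^j(1+k-j)^{d-1}}{t+\Lambda2^j}\le CY^{d-1}\min\Big(\frac{2^k}t,\frac{b^d}\Lambda\Big).\tag{15}$$

For the second entry of the minimum we used $t\ge\Lambda m$, which gives $2^j/(t+\Lambda2^j)\le\Lambda^{-1}\min(1,2^j/m)$.

Let the support $R$ of $h$ have shape $(j_1,\dots,j_d)$. By (10), the measure $|\phi_h|f\,dx$ is at most $C2^{-k/2}$ times the sum of the uniform laws on $R$ and on the cube. Fix $x$ and let $x'$ have either law. The variables $(r_i-j_i)_+$ are independent, and each is at least $v$ with probability at most $2^{-v}$. Since $(r-k)_+\le\sum(r_i-j_i)_+$, we get $Ee^{Y/2}\le C$. It follows that

$$EY^{(d-1)p}\le C^p\,p!\,\min(p,\ell)^{(d-2)(p-2)}.\tag{16}$$

For $p\le\ell$ this comes from $EY^v\le(Cv)^v$. For $p>\ell$, first bound $(d-2)(p-2)$ of the factors by $Y\le C\ell$.

Now (15) gives

$$J_p\le C^p2^{-k}(2^k/t)^2(C_*\ell^{d-2})^{-(p-2)}\sup EY^{(d-1)p},$$

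where the supremum is over $x$ and the two laws. Together with (16) and $d\ge3$, this proves (14) in the first case.

Next let $\zeta$ be Gaussian. By symmetry $J_2=0$. Since $\Sigma\preceq CI$,

$$\kappa^2:=E\langle z,z'\rangle^2\le C\sum_{j\le k}2^j(j+1)^{d-1}(t+\Lambda2^j)^{-2}.$$

The bound $(t+\Lambda2^j)^2\ge\Lambda^24^j$ gives $\kappa\le C/\Lambda$. The bound $(t+\Lambda2^j)^2\ge t^{4/3}(\Lambda2^j)^{2/3}$ gives $\kappa^3\le C2^kt^{-2}/\Lambda$. For $p\ge3$, the Cauchy–Schwarz inequality and hypercontractivity in the second chaos yield

$$J_p\le C(2p\kappa)^p\le2^kt^{-2}\,p!\,C^p\Lambda^{-(p-2)}.$$

As $\Lambda\ge C_*\ell$, (14) holds again. ∎

*Remark.* The exponent $d-2$ enters through (15). The inner product there is at most $CY^{d-1}/(C_*\ell^{d-2})$, which can be of order $\log n$. But $Y\le C\ell$, so it is at most a small multiple of $Y$, and $Y$ has an exponential tail.

## 3. PROOF OF THE THEOREMS

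**Proof of Theorem 2(a).** Here $f$ is arbitrary. After a translation there is $a>0$ for which $\Omega=\{f\ge a\}\cap[0,1)^d$ has volume $\eta>0$. Let $K$ be the least integer with

$$2^K\ge\max(m,\,m/\rho,\,4/\eta).$$

Take the Haar functions of level $K$ all of whose factors are nonconstant. There is one for each box of level $K$, so their number is $D=2^K\binom{K+d-1}{d-1}$. Their squares sum to $D$ at every point of the cube.

The matrix $(\int_\Omega hh')$ lies between $0$ and $I$ and has trace $\eta D$. So at least $\eta D/2$ of its eigenvalues are at least $\eta/2$. The covariance of the vector $(B(h))_h$ dominates $a$ times this matrix minus a matrix of rank one. It therefore has at least $\eta D/4$ eigenvalues that are at least $a\eta/2$. Projecting on their eigenspaces, we see that for small $\epsilon$ this vector lies in any given Euclidean ball of radius $\epsilon\sqrt D$ with probability at most $(C\epsilon)^{\eta D/4}$.

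An $\ell_1$ ball of radius $\epsilon D$ is covered by $2^D\binom{2D}D\le8^D$ such Euclidean balls. To see this, center it at the origin and round coordinates toward zero to multiples of $\epsilon$.

The vector $(\alpha_n(h))_h$ is determined by the sample counts in the dyadic cubes of side $2^{-K-1}$. For $d\ge2$ it takes at most $e^{CnK}$ values, and

$$nK\le2^K(\log n)^{d-2}K\le CD,$$

since $K\ge c\log n$. For $d=1$ it takes at most $\binom{n+2^{K+1}}n\le8^D$ values. In all cases there are at most $e^{CD}$ values.

Choose $\epsilon$ small enough. By a union bound, with probability at least $1/2$ the vector $(B(h))_h$ is at $\ell_1$ distance at least $\epsilon D$ from every one of these values. On that event, whatever the coupling, the sum of $|(\alpha_n-B)(h)|$ over the $2^K$ functions of some one shape is at least $\epsilon2^K$. Its $m$ largest terms sum to at least $\epsilon m$.

The corresponding functions have disjoint supports, and each equals $\pm2^{K/2}$ on $2^d$ boxes. Selecting one of these boxes for each function gives

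$$\|\alpha_n-B\|_{(m)}\ge2^{-d}\epsilon m2^{-K/2}\ge c\sqrt m\min(1,\sqrt\rho).\qquad∎$$

**Proof of Theorem 2(b).** The lower bound in (5) follows from (3). Choose $K$ with $m/(2\rho)<2^K\le m/\rho$. Then $m\le2^K\le n$, and in the notation of Lemma 4,

$$b\asymp\log(1/\rho),\quad M\le Cmb^d,\quad\Lambda m=C_*\rho nb^d,\quad b+\log\ell\le Cb\,\ell^{(d-2)/2}.$$

Lemmas 3 and 4 give, for any $t_0\ge\Lambda m$,

$$\frac{\Gamma_{n,m}}{\sqrt m}\le C\sqrt\rho\,b^{2d}+Cb^{(d+1)/2}\sqrt{t_0/n}+C\sqrt\rho\,b^{d+1}\sum_{i=0}^{n-1}\frac1{t_0+ai}.$$

If $a>0$, take $t_0=\Lambda m$. The sum is then at most $Cb$, which proves (5). In general take $t_0=\Lambda m\rho^{-2/3}$. The sum is at most $n/t_0\le C\rho^{-1/3}$, which proves (4). ∎

Theorem 2 gives the necessity in Theorem 1 for all $d$, and the sufficiency for $d\ge3$.

**Proof of the Corollary.** We use Kellerer's duality theorem [8]. Let $\mu,\nu$ be probability measures on Polish spaces $S,T$, and let $\mathcal E\subset S\times T$ be Borel. Then the supremum of the probability of $\mathcal E$ over all couplings equals the infimum of $\mu(U)+\nu(V)$ over Borel sets with $\mathcal E\subset(U\times T)\cup(S\times V)$.

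Apply this to the sample and the bridge, with

$$\mathcal E=\{\|\alpha_n-B\|_{(m)}\le r\},\qquad r=\Gamma_{n,m}+5\sqrt{\log n}.$$

Suppose that some such $U,V$ had $\mu(U)+\nu(V)<1-n^{-2}$. Let $\psi$ be the $\|\cdot\|_{(m)}$-distance to the complement of $V$. Each of the events $\psi(B)=0$ and $\psi(\alpha_n)\ge r$ then has probability greater than $n^{-2}$.

Changing one observation changes $\psi(\alpha_n)$ by at most $2/\sqrt n$. Also $\psi$ is 1-Lipschitz for the Cameron–Martin norm of $B$. By the bounded differences inequality and Gaussian concentration, each one-sided deviation of size $x$ from the mean has probability at most $e^{-x^2/2}$, for both variables. Thus

$$E\psi(\alpha_n)-E\psi(B)\ge r-4\sqrt{\log n}>\Gamma_{n,m},$$

which is impossible. Hence some coupling gives $\mathcal E$ probability at least $1-2n^{-2}$.

Draw $B_n$ from its conditional law given $X_1,\dots,X_n$ under this coupling. By Theorem 1, $r=o(\sqrt{m_n})$. The Borel–Cantelli lemma finishes the proof. ∎

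## 4. ONE- AND TWO-DIMENSIONAL CASES

It remains to show that $m=o(n)$ is sufficient for $d\le2$. The case $d=1$ follows from $d=2$ by adjoining an independent uniform coordinate. For $d=2$ we cannot afford the term $\log\ell$ in (9), so we use a dyadic construction in the spirit of [10] and [13].

Write $\mathcal G_K=\mathcal G(K,2^K)$, so that $\log\#\mathcal G_K\le C2^K$ by (7). Let $W_{n,K}(f)$ be the infimum of $E|\alpha_n-B|_{\mathcal G_K}$ over couplings.

**Lemma 5.** *For the uniform density on the unit square and $2^K\le n$,*

$$W_{n,K}(1)\le C2^{K/2}(2^K/n)^{1/4}.$$

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_{2K}$ be the Rademacher functions of the first $K$ binary digits of $x_2$, followed by those of the first $K$ digits of $x_1$. For $j\le K$ let $\mathcal R_j$ consist of the horizontal dyadic strips of height $2^{1-j}$. For $j=K+i$ let $\mathcal R_j$ consist of the dyadic boxes of width $2^{1-i}$ and area $2^{-K}$.

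Each $R\in\mathcal R_j$ is determined by $\varepsilon_1,\dots,\varepsilon_{j-1}$. So the functions $\varepsilon_j1_R$ are centered and orthogonal. Expanding the indicator of a dyadic box first in $x_1$, and then its remaining average in $x_2$, shows that every $g\in\mathcal G_K$ has the form

$$g=\int g+\sum_j\sum_{R\in\mathcal R_j}c_{jR}\,\varepsilon_j1_R,\qquad|c_{jR}|\le1.$$

The inner sums $d_j$ are the martingale differences of $g$, and their squares are predictable. As $|g|\le1$, the conditional mean of $\sum_{i\ge j}d_i^2$ given the first $j-1$ digits is at most 1. Put $S=\sum d_j^2=\sum c_{jR}^21_R$. Expanding $S^p$ and conditioning successively gives

$$\int S^p\le p!,\qquad p=1,2,\dots.\tag{17}$$

Reveal the digits of the whole sample in the above order, and let $N(R)=nF_n(R)$. At stage $j$, the variables $T_{jR}=\sum_i(\varepsilon_j1_R)(X_i)$ are conditionally independent sums of $N(R)$ random signs. Tusnády's lemma (see [3]) couples a sum $T$ of $N$ random signs with a standard normal $Z$ so that $|T-\sqrt NZ|\le2+Z^2/4$. Apply it conditionally, and independently for each $R$. The resulting variables $Z_{jR}$ are independent standard normals, so we can choose $B$ with $B(\varepsilon_j1_R)=|R|^{1/2}Z_{jR}$.

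The error $e_{jR}=T_{jR}-\sqrt{n|R|}\,Z_{jR}$ is the sum of the two conditionally centered variables

$$T_{jR}-\sqrt{N(R)}\,Z_{jR}\quad\text{and}\quad\big(\sqrt{N(R)}-\sqrt{n|R|}\big)Z_{jR}.$$

Since $(\sqrt x-\sqrt y)^2\le|x-y|$, the Cauchy–Schwarz inequality gives, for $|\theta|\le c$,

$$E[e^{\theta e_{jR}}\mid\text{past}]\le\exp\big\{C\theta^2\big(1+\big|N(R)-n|R|\big|\big)\big\}.$$

Put

$$\Delta=\sqrt n(\alpha_n-B)(g)=\sum c_{jR}e_{jR},\qquad\Phi=\sum c_{jR}^2\big(1+\big|N(R)-n|R|\big|\big).$$

Successive conditioning gives $E\exp(\theta\Delta-C\theta^2\Phi)\le1$. Another use of Cauchy–Schwarz gives $Ee^{\theta\Delta}\le(Ee^{4C\theta^2\Phi})^{1/2}$ for small $\theta$.

Because $|R|\ge2^{-K}$ and $\sum c_{jR}^2|R|\le1$, we have $E\Phi\le2\sqrt{n2^K}$. The Doob martingale differences of $\Phi$ with respect to $X_1,\dots,X_n$ are bounded by $S(X_i)+1$. By (17), $\log Ee^{\lambda(\Phi-E\Phi)}\le Cn\lambda^2$ for $|\lambda|\le1/2$. Therefore

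$$\log Ee^{\theta\Delta}\le C(\theta^2\sqrt{n2^K}+n\theta^4).$$

For $\theta=c(2^K/n)^{1/4}$ the right side is at most $C2^K$. Summing the exponential moments over the symmetric class $\mathcal G_K$ gives $E\max_g|\Delta|\le C2^K/\theta$, which is the assertion. ∎

**Completion of the proof of Theorem 1.** Let $f$ be a bounded density on the square, and let $\eta>0$. Choose a density $f'$ with $\int|f-f'|\le\eta$ that is the average of $2^r$ uniform densities on dyadic squares, with repetitions allowed.

Cut the unit square into $2^r$ equal vertical strips, and map each strip onto one of these squares by scaling and translating the coordinates. This map carries the uniform law to $f'$. Composition with it takes $\mathcal G_K$ into $\mathcal G_{K+r}$. Hence $W_{n,K}(f')\le W_{n,K+r}(1)$.

Next take a pair $(X,X')$ with marginal densities $f,f'$ and $P(X\ne X')\le\eta$. Apply (6) to the functions $g(x)-g(x')$, $g\in\mathcal G_K$, for a sample of such pairs and for its bridge. Gluing the couplings gives

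$$W_{n,K}(f)\le W_{n,K+r}(1)+C\big(\sqrt{\eta2^K}+2^K/\sqrt n\big).$$

Since $\eta$ is arbitrary, Lemma 5 shows that $W_{n,K}(f)=o(2^{K/2})$ whenever $2^K=o(n)$.

Finally let $m=o(n)$, fix $L\ge2$, and choose $K$ with $Lm\le2^K<2Lm$. By Lemma 3,

$$\limsup_{n\to\infty}\Gamma_{n,m}/\sqrt m\le CL^{-1/2}\log^4L.$$

Letting $L\to\infty$ completes the proof. ∎
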